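# Pathologies of Greedy Policy Iteration That No Small-Memory Policy Evaluation Can Remove

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy policy iteration with linear cost approximation can remain among poor policies, and a common response is to look for a better method of policy evaluation. We prove limits that apply to every such method with small memory. The method may be nonlinear and randomized, and is given the exact model of the current policy; ties in policy improvement are broken in a fixed order. We consider first a class of local architectures with $s$ features, which includes quadratic and cubic splines, and discount factors $\alpha$ above a threshold independent of $s$. For every method that retains $o(s)$ bits between iterations, there is a problem whose optimal cost is exactly representable, and on which, with high probability, the loss stays of order $1/(1-\alpha)$ for exponentially many iterations. For a second architecture, whose size grows with $1/(1-\alpha)$, the loss is of order $\epsilon/(1-\alpha)^2$, although the cost of every generated policy is representable to within $\epsilon$. Thus, in the worst case, the sharper error bound that comes with policy convergence is cancelled by a larger evaluation error. Finally, we show that retaining $s$ state-control pairs is enough to solve all exactly representable problems, for any features that span the constants. This number is optimal up to a logarithmic factor.**

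## I. Introduction

This paper asks how much of the poor behavior of approximate policy iteration can be cured by changing the way policies are evaluated. We consider a Markovian decision problem (MDP) with $n$ states and discount factor $\alpha\in(0,1)$, and an approximation subspace

$$S=\{\Phi r\mid r\in\Re^s\},$$

where $\Phi$ is an $n\times s$ matrix of rank $s$.[^1] At each iteration, the cost vector $J_\mu$ of the current policy $\mu$ is replaced by a vector of $S$, and the next policy is greedy with respect to that vector.

[^1]: Vectors are columns, a prime indicates a transpose, and $e$ is the vector of ones. Vector inequalities are componentwise. We abbreviate $\beta=1-\alpha$.

If every evaluation is accurate to within $\delta$ in the sup-norm, the generated policies satisfy

$$\limsup_{k\to\infty}\|J_{\mu^k}-J^*\|_\infty\le\frac{2\alpha\delta}{(1-\alpha)^2},\tag{1}$$

where $J^*$ is the optimal cost vector ([BeT96], Prop. 6.2). If the method terminates with a policy $\overline\mu$ that is greedy for its own evaluation, and that evaluation has error $\delta$, then

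$$\|J_{\overline\mu}-J^*\|_\infty\le\frac{2\alpha\delta}{1-\alpha}.\tag{2}$$

Bertsekas [Ber10] emphasized the gap between these bounds, and proposed policy oscillation as the likely reason why temporal difference (TD) methods do far worse than random search in tetris. He proved that evaluation by a monotone policy-independent mapping, such as aggregation, ensures termination, and noted that aggregation restricts the features. Two questions follow. Is there an evaluation method that makes reliable use of good features other than those of aggregation? And can the choice of evaluation method really save a factor $1/(1-\alpha)$?

We answer both in the negative for methods that have the model of the current policy and little memory of earlier ones.

(1) For tilings and splines that are not of aggregation type, and $\alpha$ close enough to 1, every method with $o(s)$ bits of memory fails for exponentially many iterations on some problem with $J^*\in S$ (Prop. 1 and Examples 1 and 2). With aggregation features, all problems with $J^*\in S$ are solved without memory.

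(2) For each $\alpha\ge0.99$ there is an architecture, of size polynomial in $1/(1-\alpha)$, for which the same failure occurs while all generated policies have nearly representable costs. The loss exceeds their best approximation error by a factor of at least $1/(36(1-\alpha)^2)$, whether or not the policies converge (Prop. 2).

(3) A constrained least squares method that remembers $s$ state-control pairs terminates for any $S$ containing $e$, and finds $J^*$ when $J^*\in S$. In a weighted average over states, it satisfies a bound like (2) in terms of the best approximation error of its final, possibly randomized, policy (Prop. 3).

The first two results are the main ones. Earlier examples of failure that we know of concern particular evaluation errors or methods. Example 6.4 of [BeT96] attains (1) with errors chosen by an adversary. Russo [Rus23] obtains the order $1/(1-\alpha)^2$ for state aggregation with fixed or on-policy regression weights. Young and Sutton [YoS20] show that on-policy evaluation can lead to the worst policy. These results leave open that another evaluation method would succeed. The lower bounds of [WAS21] and [KLL23] apply to all efficient planners, but concern problems of exponential size. Our problems have size polynomial in $s$ and are easy to solve exactly.

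Section II defines the class of evaluation methods and gives a counting lemma. Sections III and IV prove the two lower bounds. Section V describes the method with memory.

## II. Approximate Policy Iteration with General Evaluation

The same finite, ordered set of controls is available at every state. Control $u$ at state $i$ has expected cost $g(i,u)$ and transition probability vector $p(i,u)$. We write

$$H(i,u,J)=g(i,u)+\alpha\,p(i,u)'J,$$

$$(TJ)(i)=\min_uH(i,u,J),\qquad (T_\mu J)(i)=H(i,\mu(i),J),$$

so that $T_\mu J=g_\mu+\alpha P_\mu J$. The *greedy policy* for $J$ uses at each $i$ the first control that minimizes $H(i,u,J)$. We call $J_\mu-J^*$ the *loss* of $\mu$, and denote the best approximation error of its cost by

$$\epsilon(\mu)=\min_{J\in S}\|J_\mu-J\|_\infty .$$

We will use the following consequence of the monotonicity of $T_\mu$, valid for any scalar $a$:

$$T_\mu J^*\ge J^*+ae\quad\Longrightarrow\quad J_\mu\ge J^*+\frac a\beta\,e.\tag{3}$$

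An *evaluation method with $B$ bits of memory* has a memory that takes at most $2^B$ values, and a random seed $\omega$ that is independent of the problem. The seed determines an initial vector $J_0\in S$ and an initial memory value $m_0$. For $k\ge1$, the policy $\mu^k$ is greedy for $J_{k-1}$, and

$$(J_k,m_k)=F_k\big(\mu^k,P_{\mu^k},g_{\mu^k},m_{k-1},\omega\big),\qquad J_k\in S.\tag{4}$$

The mappings $F_k$ are arbitrary, apart from measurability in $\omega$. They may be designed for the given $\alpha$ and $\Phi$, and even for the families of problems constructed below. The method is *stationary* if $F_k$ does not depend on $k$. A stationary method with no seed and $B=0$ is called a *rule*.

Rules include the exact forms of TD($\lambda$), LSTD, LSPE, Bellman error minimization, regression on $J_\mu$, and aggregation, with fixed or on-policy state weights (see [Ber11]). Versions that simulate the current policy afresh, from any starting states, are methods with $B=0$.

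The model does not cover evaluation that also samples other controls, as with Q-factors. Nor does it cover unrestricted use of an earlier weight vector. The convergent schemes of [PeZ11] and [ETB26] use information of these kinds. Other known improvements of (1) change the policy update and store past policies or cost approximations [KaL02], [ScL12], [WGK22]. Scherrer [Sch14] compares the memory requirements and upper bounds of several such schemes.

Both of our lower bounds use a problem drawn at random from a finite family, with control set $U_0\cup\{*\}$. For $u\in U_0$, the policy that applies $u$ at all states is called a *decoy*, and is also denoted by $u$. We assume the following conditions:

(a) As $u$ ranges over $U_0$ and the problem ranges over the family, the triple $(u,P_u,g_u)$ takes at most $L$ values.

(b) For each fixed $J\in S$, the greedy policy for $J$ is a decoy with probability at least $1-\rho$.

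**Lemma 1.** *Let conditions (a) and (b) hold. For every method with $B$ bits of memory and every $K\ge1$, there is a problem in the family on which $\mu^1,\ldots,\mu^K$ are all decoys with probability at least $1-K2^BL\rho$. For a stationary method, there is a problem on which all generated policies are decoys with probability at least $1-2^{B+1}L\rho$.*

*Proof:* Fix $\omega$, and let $V_0=\{J_0\}$. For $k\ge1$, let $V_k$ be the set of vectors that $F_k$ returns on the triples of condition (a), over all memory values. These sets do not depend on the problem drawn, and each has at most $2^BL$ elements.

Suppose that every vector in $V_0\cup\cdots\cup V_{K-1}$ has a decoy as its greedy policy. Then by induction, $J_{k-1}\in V_{k-1}$ and $\mu^k$ is a decoy for $k=1,\ldots,K$. By condition (b), the supposition fails with probability at most $K2^BL\rho$. We average over $\omega$ and choose a problem whose conditional failure probability is at most the average.

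For a stationary method, $V_k=V_1$ for all $k\ge1$, so only $1+2^BL$ vectors are involved. $\square$

## III. Failure When the Optimal Cost Is Representable

Consider first aggregation with representative states. Here $S$ is the range of a stochastic matrix $M$ that satisfies $MJ=J$ for all $J\in S$, and $\mu$ is evaluated by solving $J=MT_\mu J$. By Prop. 1 of [Ber10], policy iteration terminates with a vector satisfying $J=MTJ$. The mapping $MT$ is a contraction, and if $J^*\in S$ its fixed point is $J^*$. Thus this rule solves every problem with $J^*\in S$.

We now consider architectures in which some values of a function are tied to its other values nearby. Let $\eta\in(0,1]$. We assume that there are $2N$ disjoint sets of states $R_1,\ldots,R_{2N}$ such that for each $t$:

(A) There are probability vectors $a_t$ and $b_t$, with disjoint supports in $R_t$ and nonzero components at least $\eta$, such that $a_t'\Phi=b_t'\Phi$.

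(B) For each state $i$ in either support, there is a $\psi_i\in S$ that vanishes outside $R_t$ and satisfies $\psi_i(i)=1$ and $|\psi_i(j)|\le1-\eta$ for all $j\ne i$.

**Proposition 1.** *Let conditions (A) and (B) hold, and let $\alpha\ge1-\eta/4$. For every evaluation method with $B$ bits of memory and every $K\ge1$, there is an MDP with $J^*\in S$, at most $1+4N/\eta$ controls, and $|g(i,u)|\le5/\eta$, on which*

$$J_{\mu^k}\ge J^*+\frac{1}{2(1-\alpha)}\,e,\qquad k=1,\ldots,K,$$

*with probability at least*

$$1-K\,2^B\,\frac{8N}{\eta}\exp\Big(-\frac{\eta^4N}{128}\Big).\tag{5}$$

*For a stationary method, there is such an MDP on which the inequality holds for all $k\ge1$, with $K$ replaced by 2 in (5).*

*Proof:* Let $U_0$ be the union of the supports of all the $a_t$ and $b_t$, so that $|U_0|\le4N/\eta$. Define $g_0(i)$ to be $-1$ on the supports of the $a_t$, $+1$ on the supports of the $b_t$, and $0$ elsewhere. Let $A=2/\eta$, and note that $\beta A\le1/2$.

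Independently for $\ell=1,\ldots,N$, let $(t,t')$ be $(2\ell-1,2\ell)$ or $(2\ell,2\ell-1)$ with equal probability. Draw a state $i_\ell$ from $a_t$ and a state $j_\ell$ from $b_{t'}$. Define

$$W=A\sum_{\ell=1}^N(\psi_{j_\ell}-\psi_{i_\ell})\in S.$$

The $2N$ functions in this sum have disjoint supports. Hence $W(j_\ell)=A$, $W(i_\ell)=-A$, and $|W(i)|\le A-2$ at all other states. It follows that

$$\|g_0-W\|_\infty\le A-1.\tag{6}$$

At any state $i$, the controls act as follows.

- Control $*$ costs $W(i)+\alpha A$ and moves to a uniformly chosen state among $i_1,\ldots,i_N$.
- Control $v\in U_0$ costs $g_0(i)+\alpha c_v$ and moves to state $v$. Here $c_v=0$ if $v\in\{j_1,\ldots,j_N\}$, and $c_v=2A$ otherwise.

The costs are bounded in absolute value by $2A+1\le5/\eta$. The model of decoy $v$ is determined by $v$ and $c_v$, so condition (a) holds with $L=8N/\eta$.

We have $H(i,*,W)=W(i)$. Since $c_v+W(v)\ge A$ for all $v\in U_0$, Eq. (6) gives

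$$H(i,v,W)-W(i)\ge-(A-1)+\alpha A=1-\beta A\ge\tfrac12 .$$

Thus $TW=W$ and $J^*=W\in S$. By Eq. (3), every decoy has loss at least $1/(2\beta)$ at every state.

To verify condition (b), fix $J\in S$. Let $f=J-\big(\min_{v\in U_0}J(v)\big)e$ and $\overline f=N^{-1}\sum_\ell f(i_\ell)$. Using Eq. (6) again, we have

$$
\begin{aligned}
H(i,v,J)-H(i,*,J)&=g_0(i)-W(i)-\alpha A+\alpha\big(c_v+f(v)-\overline f\,\big)\\
&\le-\tfrac12+\alpha\big(c_v+f(v)-\overline f\,\big).
\end{aligned}
$$

The set of controls that minimize $H(i,v,J)$ over $U_0$ does not depend on $i$. Therefore the greedy policy is a decoy whenever

$$\min_{v\in U_0}\big(c_v+f(v)\big)-\overline f<\tfrac12 .\tag{7}$$

By taking $v=j_\ell$, or a $v$ with $f(v)=0$, we see that the minimum is at most $\min\{f(j_\ell),2A\}$ for each $\ell$. So the left side of (7) is at most the average of the independent random variables

$$X_\ell=\min\{f(j_\ell),2A\}-\min\{f(i_\ell),2A/\eta\}.$$

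We claim that for every $t$,

$$\sum_jb_t(j)\min\{f(j),2A\}\le\sum_ia_t(i)\min\{f(i),2A/\eta\}.\tag{8}$$

If $f\le2A/\eta$ on the support of $a_t$, the right side is $a_t'f$, which equals $b_t'f$ by condition (A). Otherwise, since $f\ge0$ on $U_0$, the right side is at least $\eta\cdot2A/\eta=2A$. In both cases (8) holds.

Averaging (8) over $t=2\ell-1$ and $t=2\ell$ gives $E[X_\ell]\le0$. Each $X_\ell$ lies in $[-2A/\eta,\,2A]$, an interval of length at most $8/\eta^2$. By Hoeffding's inequality [Hoe63], (7) fails with probability at most

$$\rho=\exp\Big(-\frac{2N(1/2)^2}{(8/\eta^2)^2}\Big)=\exp\Big(-\frac{\eta^4N}{128}\Big).$$

The result follows from Lemma 1. $\square$

In particular, fix $\eta$ and let $c=\eta^4/512$. If $B\le cN$ and $K\le\exp(cN)$, the probability (5) tends to 1 exponentially fast as $N$ grows. For large $N$, every rule fails forever on some problem. In the next two examples, $\eta$ is fixed, and both $N$ and $n$ are proportional to $s$.

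**Example 1 (Tilings):** Let $\Phi_0$ have distinct rows and a range that contains the constants. Let $\Phi$ be block diagonal with $2N$ copies of $\Phi_0$.

Suppose the convex hull of the rows of $\Phi_0$ is a simplex. Then the barycentric coordinates span the range of $\Phi_0$, and interpolation from the vertex states is aggregation with representative states.

Otherwise the vertices are affinely dependent. The normalized positive and negative parts of a dependence give condition (A). Each vertex is the unique maximizer of an affine function on the hull, and rescaling that function to have range $[0,1]$ gives condition (B). The constant $\eta$ depends only on $\Phi_0$.

Hence, *for large $N$ and $\alpha$ close to 1, there is a rule that solves all problems with $J^*\in S$ if and only if the hull is a simplex.* For instance, affine features on tiles of three noncollinear states admit such a rule. Affine features on tiles of four states forming a square have $\eta=1/2$, and admit none when $\alpha\ge7/8$ and $N$ is large.

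**Example 2 (Splines):** Let the states be the integers between two multiples of an integer $\Delta\ge d+1$. Let $S$ consist of the splines of degree $d$ with simple knots at the multiples of $\Delta$. The cases $d=0$ and $d=1$ are aggregation with representative states. We verify (A) and (B) for $d\ge2$.

A closed knot interval contains $d+2$ consecutive states, on which the difference of order $d+1$ of every spline is zero. Its even and odd terms give (A), with nonzero components at least $2^{-d}$.

For (B), let $\phi_j$ be the B-splines, with centers $x_j$ and half-width $w=(d+1)\Delta/2$. They are nonnegative and sum to 1. For $d\ge2$ they reproduce quadratics [Boo01], in the form

$$\sum_j(x_j-i)^2\phi_j(x)=(x-i)^2+v,\qquad v=\frac{w^2}{3(d+1)}.$$

Define

$$\psi_i=\frac1{9w^2-v}\sum_j\max\big\{9w^2-(x_j-i)^2,\,0\big\}\,\phi_j .$$

For $|x-i|\le2w$, no active coefficient is truncated, so $\psi_i(x)=1-(x-i)^2/(9w^2-v)$. For $|x-i|>2w$, we have $0\le\psi_i(x)\le8w^2/(9w^2-v)\le0.9$, and $\psi_i(x)=0$ once $|x-i|\ge4w$. Thus (A) and (B) hold with $\eta=\min\{2^{-d},1/(9w^2)\}$, on intervals $R_t$ whose length depends only on $d$ and $\Delta$.

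The problems of Prop. 1 also defeat some methods that use the previous vector. Suppose that $J_k=M(T_{\mu^k}^{\,m}J_{k-1})$ with $m\ge1$, where $M:\Re^n\mapsto S$ is any mapping whose value changes by a multiple of $e$ when its argument does. For a decoy $v$, the vector $T_v^mJ$ equals $g_0$ plus a multiple of $e$. So only the greedy policies for $J_0$ and $Mg_0$ matter, and when $2\rho<1$ both are decoys on some problem. This covers fitted value iteration and modified policy iteration with such a fit.

## IV. The Order of the Error Bound

The decoys of Section III have costs that are far from $S$. One might therefore still hope for a loss of order $\epsilon/(1-\alpha)$ when $J^*\in S$ and every generated policy satisfies $\epsilon(\mu^k)\le\epsilon$. The next proposition excludes this.

The construction has slowly moving states, at which a cost of order $\beta$ that the features cannot represent accumulates to a cost difference of order 1. It also has fast states, at which that difference conceals a gain of order 1 per stage.

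**Proposition 2.** *Let $\alpha\ge0.99$, $N\ge1$, and $q=\lceil1/\beta\rceil+1$. There is an architecture with $N(q+6)$ states and $Nq+1$ features that has the following property. For every evaluation method with $B$ bits of memory and every $K\ge1$, there is an MDP with $J^*\in S$ and $2N^2q+1$ controls on which*

$$\epsilon(\mu^k)\le9(1-\alpha),\qquad J_{\mu^k}\ge J^*+\frac1{4(1-\alpha)}\,e,\qquad k=1,\ldots,K,$$

*with probability at least*

$$1-K\,2^B\,\frac{16N^2}{\beta}\exp\Big(-\frac{\beta^3N}{4}\Big).\tag{9}$$

*For a stationary method, there is such an MDP on which the inequalities hold for all $k\ge1$, with $K$ replaced by 2 in (9).*

*Proof:* For $j=1,\ldots,N$, we introduce *slow* states $(j,b,h)$ with $b\in\{-1,1\}$ and $h\in\{-1,0,1\}$, and *fast* states $(j,\ell)$ with $\ell=1,\ldots,q$. The subspace $S$ consists of the vectors

$$J(j,b,h)=r_0+bx_j,\qquad J(j,\ell)=r_0+z_{j\ell},\tag{10}$$

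where $\sum_\ell z_{j\ell}=0$ for every $j$. Let

$$\theta=8\beta,\qquad\gamma=1-\alpha(1-\theta)\le9\beta,\qquad A=\frac1{8\beta}.$$

At a slow state $i=(j,b,h)$, set $\theta_i=\theta$ and $g_0(i)=\gamma bh$. At a fast state, set $\theta_i=1$ and $g_0(i)=0$. The problem is determined by signs $\sigma_j\in\{-1,1\}$ and indexes $\lambda_j\in\{1,\ldots,q\}$, all independent and uniform.

*The decoys.* A control in $U_0$ is a triple $u=(t,d,v)$, where $t\in\{1,\ldots,N\}$, $d\in\{-1,1\}$, and $v$ is a fast state. Let $h_u(j)=\sigma_t$ if $j=t$, and $h_u(j)=0$ otherwise. At state $i$, control $u$ costs

$$g(i,u)=g_0(i)-\alpha^2\theta_i\,d\sigma_t .$$

It moves to $(t,d,\sigma_t)$ with probability $\alpha\theta_i$, and to $v$ with probability $\beta\theta_i$. From a slow state $(j,b,h)$, it moves with the remaining probability $1-\theta$ to $(j,b,h_u(j))$.

The model of $u$ is determined by $(t,d,v,\sigma_t)$. Since $q\le2/\beta$, condition (a) holds with $L=4N^2q\le8N^2/\beta$.

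The cost vector of the decoy $u$ is

$$J_u(j,\ell)=0,\qquad J_u(j,b,h)=\gamma bh+(1-\gamma)\,b\,h_u(j).$$

Indeed, this vector equals $b\,h_u(j)$ at $(j,b,h_u(j))$, and in particular equals $d\sigma_t$ at $(t,d,\sigma_t)$. In $T_uJ_u$, the move to $(t,d,\sigma_t)$ thus cancels the second term of $g(i,u)$, and the move to $v$ contributes zero. At a slow state, the remaining move contributes $\alpha(1-\theta)b\,h_u(j)=(1-\gamma)b\,h_u(j)$. So $T_uJ_u=J_u$. Since $J_u-g_0\in S$, we obtain $\epsilon(u)\le\gamma\le9\beta$.

For $J$ of the form (10), we have

$$H(i,u,J)=g_0(i)+\alpha(1-\theta_i)J(i)+\alpha\theta_i\big[r_0+\alpha d(x_t-\sigma_t)+\beta z_v\big].\tag{11}$$

The set of minimizers over $U_0$ is therefore the same at all states.

*The optimal control.* Let $W\in S$ have parameters $r_0^*=-1/(2\beta)$, $x^*=\sigma$, and

$$z^*_{j\ell}=\begin{cases}-A&\text{if }\ell=\lambda_j,\\ A/(q-1)&\text{otherwise.}\end{cases}$$

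Note that $-A\le z^*_{j\ell}\le1/8$. Control $*$ stays at $i$ with probability $1-\theta_i$, and otherwise moves to a uniformly chosen state among $(1,\lambda_1),\ldots,(N,\lambda_N)$. Its cost is defined by the equation $H(i,*,W)=W(i)$.

From Eq. (11),

$$H(i,u,W)-W(i)=w(i)+\alpha\theta_i\beta z^*_v,\tag{12}$$

where

$$w(j,b,h)=\tfrac12+\gamma b(h-\sigma_j),\qquad w(j,\ell)=\tfrac12-z^*_{j\ell}.$$

Since $\beta z_v^*\ge-1/8$, the right side of (12) is at least $1/4$ at fast states, and at least $1/2-19\beta\ge1/4$ at slow states. Hence $J^*=W$. By Eq. (3), every decoy has loss at least $1/(4\beta)$ at every state.

*The greedy policy.* Fix $J$ of the form (10), and let $\overline z=N^{-1}\sum_jz_{j\lambda_j}$. We have

$$H(i,*,J)=W(i)+\alpha(1-\theta_i)(J-W)(i)+\alpha\theta_i\big[r_0-r_0^*+\overline z+A\big].$$

Subtracting this from Eq. (11) and minimizing over $u$, we obtain

$$\min_{u\in U_0}H(i,u,J)-H(i,*,J)=w(i)+\alpha\theta_i\Big[-\alpha\|x-\sigma\|_\infty+\beta\min_vz_v-\overline z-A\Big].$$

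Suppose that

$$\|x-\sigma\|_\infty\ge1,\qquad\overline z\ge\beta\min_vz_v.\tag{13}$$

Then the bracket is at most $-\alpha-A$. At a fast state, the difference is at most

$$\tfrac12+A-\alpha^2-\alpha A=\tfrac58-\alpha^2<0.$$

At a slow state, since $\theta A=1$, it is at most $1/2+18\beta-\alpha<0$. So under (13) the greedy policy is a decoy.

The first inequality in (13) fails for at most one sign vector $\sigma$, and thus with probability at most $2^{-N}$. The second holds if $z=0$. Otherwise let $\zeta=-\min_vz_v>0$. Because $\sum_\ell z_{j\ell}=0$, the independent random variables

$$X_j=\frac{z_{j\lambda_j}+\zeta}{q\zeta}$$

lie in $[0,1]$ and have mean $1/q$. The second inequality fails exactly when $\sum_jX_j<(1-\beta)N/q$. By the multiplicative Chernoff bound, this has probability at most

$$\exp\Big(-\frac{\beta^2N}{2q}\Big)\le\exp\Big(-\frac{\beta^3N}{4}\Big).$$

Thus condition (b) holds with $\rho=2\exp(-\beta^3N/4)$, and Lemma 1 applies. $\square$

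**Corollary 1.** *For each $\alpha\ge0.99$ there is an architecture with $O(\beta^{-4}\log(1/\beta))$ features on which, for every rule, some MDP with $J^*\in S$ has the following properties, with $\epsilon=9\beta$. Every generated policy satisfies $\epsilon(\mu^k)\le\epsilon$ and*

$$J_{\mu^k}\ge J^*+\frac{\epsilon}{36(1-\alpha)^2}\,e.$$

*If the iteration terminates, the evaluation error at the final policy satisfies*

$$\delta\ge\frac{\epsilon}{72(1-\alpha)}.$$

*Proof:* Choose $N=O(\beta^{-3}\log(1/\beta))$ so that (9) is positive for $K=2$ and $B=0$. A rule is deterministic, so the inequalities of Prop. 2 then hold for all $k$. At termination, Eq. (2) gives $1/(4\beta)\le2\alpha\delta/\beta$, so $\delta\ge1/8=\epsilon/(72\beta)$. $\square$

By Eq. (1), the rule that returns a best sup-norm approximation of $J_\mu$ has limiting loss at most $2\epsilon/(1-\alpha)^2$ whenever its generated policies satisfy $\epsilon(\mu^k)\le\epsilon$. Among guarantees of this form that do not depend on $s$, no rule does better by more than a constant factor. A rule that ensures termination gains a factor $1/(1-\alpha)$ in passing from (1) to (2), and in the worst case loses the same factor in $\delta$.

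## V. How Much Memory Suffices

We now show that the failures above can be avoided with greedy policies, if the evaluation retains a few inequalities from earlier iterations. The ingredients are known:

- approximate linear programming [ScS85], [FaV03] with constraint generation [ScP01];
- the dropping of inactive constraints under a strictly convex objective [Top70];
- the testing of dual variables against the cost of the policy they define, an idea that also appears in [NeO23].

Assume that $e\in S$ and $0\le g(i,u)\le1$. The second assumption can be arranged by shifting and scaling the costs, which preserves the property $J^*\in S$. Let $\xi$ be a probability vector such that $\|J\|_\xi=\big(\sum_i\xi_iJ(i)^2\big)^{1/2}$ is a norm on $S$, and let

$$\kappa=\max_{J\in S,\ J\ne0}\frac{\|J\|_\infty^2}{\|J\|_\xi^2}.$$

By the Kiefer–Wolfowitz theorem [KiW60], $\xi$ can be chosen so that $\kappa=s$.

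Let $J_0=(2/\beta)e$. For a set $C$ of state-control pairs, let $J[C]$ be the projection of $J_0$, with respect to $\|\cdot\|_\xi$, on the polyhedron

$$\big\{J\in S\ \big|\ J(i)\le H(i,u,J)\text{ for all }(i,u)\in C\big\}.$$

This polyhedron contains $0$. Starting with $C_0=\emptyset$, we let $\mu^k$ be greedy for $J_{k-1}$ and set

$$J_k=J\big[\,C_{k-1}\cup\{(i,\mu^k(i))\mid i=1,\ldots,n\}\,\big].$$

The optimality conditions provide multipliers $y(i,u)\ge0$, supported on active constraints, such that

$$\sum_i\xi_i(J_0-J_k)(i)\,V(i)=\sum_{i,u}y(i,u)\big(V(i)-\alpha p(i,u)'V\big),\qquad\forall\ V\in S.\tag{14}$$

By Carathéodory's theorem, we may take at most $s$ multipliers to be positive. The corresponding pairs form $C_k$, and only their inequalities are retained. Since the optimality conditions are also sufficient, $J_k=J[C_k]$.

Given a tolerance $\tau\ge0$, the method stops at the first $k\ge1$ with $J_k\le TJ_k+\tau e$. We then define a randomized policy $\pi$. At a state $i$ that appears in $C_k$, it chooses $u$ with probability proportional to $y(i,u)$. At all other states it is greedy for $J_k$.

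**Proposition 3.** *Let $e\in S$ and $0\le g(i,u)\le1$.*

*(a) The method stops after finitely many iterations. If $\tau>0$, their number is at most $1+16\kappa/(\beta\tau)^2$.*

*(b) The policy $\pi$ satisfies*

$$\xi'(J_\pi-J^*)\le\frac{4\epsilon(\pi)+2\tau}{1-\alpha}.$$

*(c) If $J^*\in S$, the final vector satisfies $\|J_k-J^*\|_\infty\le2\kappa\tau/\beta$, and its greedy policy has loss at most $4\kappa\tau/\beta^2$. For $\tau=0$ this policy is optimal.*

*Proof:* (a) Suppose the method does not stop at iteration $k$. Then $J_k(i)-(T_{\mu^{k+1}}J_k)(i)>\tau$ for some $i$, while $J_{k+1}\le T_{\mu^{k+1}}J_{k+1}$. Hence $\|J_{k+1}-J_k\|_\infty>\tau/2$. Since $J_{k+1}$ satisfies the constraints in $C_k$, the projection inequality gives

$$\|J_0-J_{k+1}\|_\xi^2-\|J_0-J_k\|_\xi^2\ge\|J_{k+1}-J_k\|_\xi^2>\frac{\tau^2}{4\kappa}.$$

So no set $C_k$ is repeated, which proves finite termination. Since $0$ is always feasible, $\|J_0-J_k\|_\xi^2\le4/\beta^2$, which gives the bound on the number of iterations.

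(b) At the final iteration, $J_k\le T_{\mu^k}J_k$, so $J_k\le J_{\mu^k}\le e/\beta$ and $J_0-J_k\ge e/\beta$. Also

$$Z=\xi'(J_0-J_k)\le\|J_0-J_k\|_\xi\le2/\beta .$$

Thus $c_i=\xi_i(J_0-J_k)(i)/Z$ defines a probability vector with $c\ge\xi/2$. Let $\overline y=y/Z$, and define on $\Re^n$ the linear function

$$G(V)=\sum_{i,u}\overline y(i,u)\big(V(i)-\alpha p(i,u)'V\big).$$

By Eq. (14), $c'V=G(V)$ for $V\in S$. Taking $V=e$ gives $\sum_{i,u}\overline y(i,u)=1/\beta$. Therefore, for all $V\in\Re^n$,

$$|c'V-G(V)|\le\Big(1+\frac{1+\alpha}\beta\Big)\min_{J\in S}\|V-J\|_\infty=\frac2\beta\min_{J\in S}\|V-J\|_\infty .$$

Both $G(J_k)$ and $G(J_\pi)$ equal $\sum_{i,u}\overline y(i,u)g(i,u)$. For $J_k$ this holds because the constraints in $C_k$ are active, and for $J_\pi$ it follows from the Bellman equation of $\pi$. Hence

$$c'(J_\pi-J_k)=c'J_\pi-G(J_\pi)\le\frac{2\epsilon(\pi)}\beta .$$

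The stopping condition implies $J_k\le J^*+(\tau/\beta)e$, so $c'(J_\pi-J^*)\le(2\epsilon(\pi)+\tau)/\beta$. The result follows since $J_\pi\ge J^*$ and $\xi\le2c$.

(c) Since $J^*\in S$ and $J^*(i)\le H(i,u,J^*)$ for all $(i,u)$, we have $c'J^*=G(J^*)\le G(J_k)=c'J_k$. The vector $f=J^*+(\tau/\beta)e-J_k$ is nonnegative, belongs to $S$, and satisfies $\xi'f\le2c'f\le2\tau/\beta$. From

$$\|f\|_\infty^2\le\kappa\|f\|_\xi^2\le\kappa\|f\|_\infty\,\xi'f,$$

we obtain $\|f\|_\infty\le2\kappa\tau/\beta$. As $\kappa\ge1$, the bound on $\|J_k-J^*\|_\infty$ follows. Finally, the loss of a policy that is greedy for $J_k$ is at most $2\alpha\|J_k-J^*\|_\infty/\beta$ ([BeT96], Prop. 6.1). $\square$

The number of retained pairs cannot be reduced by much. Consider any method whose memory consists of at most $m$ state-control pairs from policies it has evaluated, together with their costs and transition probabilities. On the problems of Prop. 1, as long as only decoys have been generated, each such record takes at most $nL$ values. Until it first generates a policy other than a decoy, the method therefore agrees with one that has $m\log_2(nL+1)$ bits of memory.

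In the non-aggregation cases of Examples 1 and 2, both $n$ and $L$ are $O(s)$. So for $\alpha\ge1-\eta/4$, a method with $m=o(s/\log s)$ needs exponentially many iterations on some problem with $J^*\in S$. With $m=s$, Prop. 3 reaches any given accuracy on every such problem in a number of iterations that is polynomial in $s$, $1/(1-\alpha)$, and the inverse accuracy.

## VI. Conclusions

We have shown that two weaknesses of greedy approximate policy iteration persist under every evaluation method that sees only the current policy and has small memory. On large tilings and spline architectures that are not of aggregation type, the iteration can miss an exactly representable optimal cost. On a suitable architecture, its loss can exceed the approximation error by a factor of order $1/(1-\alpha)^2$. Ensuring policy convergence removes neither weakness. For the first, the number of state-control pairs that must be remembered is determined up to a logarithmic factor.

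These are worst-case results, and they do not identify the cause of the tetris scores. They are consistent with the experiments of Wagner [Wag11], who found evidence against oscillation as that cause. Our lower bounds use a number of controls that grows with $s$, and a common tie-breaking order at all states. We do not know whether the order $1/(1-\alpha)^2$ remains unavoidable for a fixed number of features, or when the costs of all policies, and not only the generated ones, are nearly representable.
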